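# A Short Proof of the Stage-wise Dynamics Behind Swing-by

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) explain swing-by in compositional generalization through two results: a closed form for a one-layer linear model, and a stage-wise description of the two-layer model $UU^\top$. We give shorter proofs of both. The first takes two lines. The second, which carries the difficulty, rests on one observation: for $W=UU^\top$, the ratio $\det W/\prod_i w_{ii}$ never decreases during training and never exceeds $1$. This bounds the accumulated noise on every diagonal entry, and Cauchy–Schwarz then controls the off-diagonal entries. The two-layer statement is false as printed, so we prove a corrected one. It uses the exact gradient descent update and excludes nearly singular initializations. Counterexamples show that neither correction can be omitted.

## 1 Introduction

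Generative models can learn concepts separately and then combine them in ways absent from their training data. Yang et al. (2025), cited below as [Y], study this ability on the structured identity mapping (SIM) task. They observe *swing-by*: the output at an unseen combination approaches its target, turns away, and later returns.

Their explanation concerns the Jacobian $W$ of a linear model. The only result they label a theorem, [Y, Theorem 4.1], solves the one-layer model, which has no swing-by. Their central result is the two-layer analysis in [Y, Appendix D]. It says that the diagonal (*major*) entries of $W$ grow in turn, and that each suppresses the off-diagonal (*minor*) entries in its row before they become large. The proof nests seven inductive lemmas inside an outer induction, which concludes that the minor entries stay small forever [Y, Lemma D.8].

In this work, we reach that conclusion without following the growth of any minor entry. Our contributions are as follows.

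- **A two-line proof for one layer.** We obtain the closed form for every initialization and input, correcting one summation limit.
- **A monotone quantity for two layers.** Three one-step inequalities and a timing estimate feed a single induction. We keep the finite step size and the numerical assumptions of [Y], and improve the bound on minor entries from $\varepsilon$ to $\varepsilon^2$.
- **Two necessary corrections.** The printed two-layer claim fails for nearly singular initializations. It also fails for well-conditioned ones, because the printed recursion omits a term of gradient descent.

Three auxiliary estimates of [Y] are obtained in modified form, as detailed after Theorem 4.2.

## 2 Preliminaries and Problem Setting

For a positive definite matrix $W=(w_{ij})$, define
$$H(W)=\frac{\det W}{\prod_i w_{ii}}.$$
We use Hadamard's inequality, $H(W)\le1$, and the Cauchy–Schwarz inequality, $w_{ij}^2\le w_{ii}w_{jj}$.

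### 2.1 Problem Setting

**Loss function.** On the SIM task, a linear model $x\mapsto Wx$ on $\mathbb R^d$ has population loss
$$\mathcal L=\tfrac12\|(W-I)A^{1/2}\|_F^2,\qquad A=\operatorname{diag}(a_1,\dots,a_d).$$
There are $s\le d$ concepts, with signal strengths $\mu_p$ and variances $\sigma_p^2$. We have $a_p=\sigma_p^2+\mu_p^2/s$ for $p\le s$, and $a_p=0$ otherwise.

**Training.** The one-layer model follows $\dot W=-\nabla_W\mathcal L$. The two-layer model has $W=UU^\top$ with $U\in\mathbb R^{d\times d'}$ and $d'\ge d\ge2$. Set $M=A-\frac12(AW+WA)$, so that $\nabla_U\mathcal L=-2MU$. In the time normalization of [Y], gradient flow is $\dot U=MU$ and gradient descent is $U^+=(I+\eta M)U$, where $+$ marks the next iterate. Thus
$$W^+=(I+\eta M)\,W\,(I+\eta M).\tag{1}$$
The recursion printed in [Y, Appendix D] drops the term $\eta^2MWM$:
$$W^+=W+\eta(MW+WM).\tag{2}$$

### 2.2 Assumptions

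The assumptions below concern only the two-layer model. The first four are taken from [Y, Assumptions D.1–D.5], indexed so that $a_1>\dots>a_d$. As in [Y], they force $s=d$. They involve constants $\alpha,\omega>0$, $\beta,\gamma,C>1$, $K\ge20$, $P\ge2$ and $1.1<\kappa\le1+K/(2C)$. Put
$$\varepsilon=P\beta\omega,\qquad b_i=\eta a_i,\qquad b=\eta\gamma\alpha.$$
An entry is in the *initial phase* if its absolute value is at most $\varepsilon$.

**Assumption 2.1 (Bounded Data).** For all $i,j$, $\alpha\le a_i\le\gamma\alpha$ and $\omega\le|w_{ij}(0)|\le\beta\omega$.

**Assumption 2.2 (Step Size).** $0<b\le1/(9K)$.

**Assumption 2.3 (Initialization Scale).** $K\gamma d\beta\varepsilon\le\min\{\kappa-1,\,1-\kappa^{-1/2}\}$.

**Assumption 2.4 (Separated Signals).** For $i<j$,
$$a_i-3a_j\ge\frac\alpha C,\qquad \frac{a_i+a_j}{2a_i}\le\frac{\log P}{10\kappa^2\log(1/\varepsilon)+\log(P\beta)}.$$

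The last assumption is new.

**Assumption 2.5 (Nondegeneracy).** $W(0)$ is positive definite and $h:=H(W(0))\ge\omega^{1/4}$.

The ratio $H$ is scale invariant, so every positive definite initialization satisfies Assumption 2.5 once it is scaled down enough. By (5) below, $h\ge10^{-6}$ always suffices.

## 3 Observations on the Two-Layer Dynamics

### 3.1 The Total Noise Is Bounded at Initialization

The idea is clearest for gradient flow, where $\dot W=MW+WM$. Let $N_{ii}=\sum_{k\ne i}(a_i+a_k)w_{ik}^2\ge0$ be the noise term that [Y] attaches to a major entry. For positive definite $W$,
$$\frac{d}{dt}\log w_{ii}=2a_i(1-w_{ii})-\frac{N_{ii}}{w_{ii}},\qquad \frac{d}{dt}\log\det W=2\operatorname{tr}M=\sum_i2a_i(1-w_{ii}).$$
Subtracting gives $\frac d{dt}\log H=\sum_iN_{ii}/w_{ii}$. Since $H\le1$,
$$\int_0^\infty\sum_i\frac{N_{ii}}{w_{ii}}\,dt\le\log\frac1h.$$
Over the whole of training, the noise therefore multiplies a major entry by a factor between $h$ and $1$. Lemma C.1 is the finite-step version of this computation.

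### 3.2 The Printed Statement Needs Two Corrections

Lemma D.8 of [Y] asserts that, under recursion (2) and without Assumption 2.5, no minor entry ever leaves the initial phase. Each of the following propositions refutes this. Their proofs are in Appendix D.

**Proposition 3.1.** There are data satisfying Assumptions 2.1–2.4, with $W(0)$ positive definite, for which a minor entry exceeds $1/4>\varepsilon$ in absolute value. This happens under gradient flow, and under both (1) and (2) for all sufficiently small $\eta$.

**Proposition 3.2.** Let $A=\operatorname{diag}(4,1)$ and $W(0)=\omega\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and fix $0<\eta\le1/720$. For all sufficiently small $\omega$, Assumptions 2.1–2.5 hold with suitable constants, yet (2) gives $w_{12}(t)\to\infty$.

Two steps of the original argument are at fault. Its noise bound [Y, Corollary D.1] loses a factor $P$ when it multiplies two entries of size $P\beta\omega$. It also uses positive semidefiniteness, which (1) preserves and (2) does not.

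## 4 Theoretical Results

### 4.1 The One-Layer Model

**Theorem 4.1.** Under $\dot W=-\nabla_W\mathcal L$, for every $W(0)$ and every $z\in\mathbb R^d$,
$$(W(t)z)_k=\mathbb 1_{\{k\le s\}}\bigl(1-e^{-a_kt}\bigr)z_k+\sum_{i=1}^d e^{-a_it}w_{ki}(0)z_i.$$

The proof is in Appendix B. In [Y] the sum stops at $s$. The two formulas agree when $z_i=0$ for $i>s$, which includes the SIM test point. For general $z$, setting $t=0$ shows that the sum must run to $d$.

### 4.2 The Symmetric Two-Layer Model

**Theorem 4.2.** Under Assumptions 2.1–2.5, gradient descent (1) has the following properties.

**(a) Confinement.** For all $t$ and all $i\ne j$, we have $|w_{ij}(t)|\le\varepsilon^2$ and $0<w_{ii}(t)\le1$.

**(b) Initial growth.** For $t\le T_1:=(\log P)/(2b)$, every entry is in the initial phase, and
$$e^{(b_i+b_j)t/\kappa}\le\frac{w_{ij}(t)}{w_{ij}(0)}\le e^{\kappa(b_i+b_j)t}.\tag{3}$$
Moreover,
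$$|w_{ij}(t)|\le\beta\omega\,e^{(b_i+b_j)t},\qquad w_{ii}(t)\ge h^2w_{ii}(0)\,e^{1.96\,b_it}.\tag{4}$$
The first bound in (4) holds for all $i,j,t$. The second holds until $w_{ii}$ leaves the initial phase.

**(c) Later growth.** If $\varepsilon\le c\le1-1/K$ and $w_{ii}(t)\ge c$, then $w_{ii}(t+1)\ge c\,e^{2b_i(1-c)/\kappa}$.

**(d) Order of learning.** Every major entry tends to $1$. Let $t_p$ be the first time that $w_{pp}\ge0.8$. Then $w_{jj}(t)\le\varepsilon^4$ whenever $j>p$ and $t\le t_p$. In particular, $t_1<\dots<t_d$.

**(e) Suppression.** Let $R_p(t)=\max\{|w_{ij}(t)|:i\le p,\ j\ne i\}$ and $\rho=\eta\alpha/(10C)$. Then $R_p(t+1)\le(1-\rho)R_p(t)$ for all $t\ge t_p$. Consequently $W(t)\to I$.

The proof is in Appendix C, and its outline is simple. Take $i<j$. By the noise bound, $w_{ii}$ reaches $0.8$ while $w_{jj}$ is still tiny. Until then, $|w_{ij}|\le\sqrt{w_{jj}}$ is tiny as well. From then on, $w_{ii}$ suppresses it. The bounds in (a) do not depend on $\eta$, so they also pass to gradient flow as $\eta\to0$.

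**Remark on the Original Lemmas.** Part (a) strengthens the conclusions of [Y, Lemmas D.5 and D.8], and (3) gives that of Lemma D.2. Part (c) gives Lemma D.4 with $c=w_{ii}(t)$ and Lemma D.6 with $c=1-2/K$. The other three lemmas, which [Y] uses to prove Lemma D.8, change form.

- Lemmas D.1 and D.3 become (4), which has better exponents but extra prefactors. The printed forms follow when $P^{1/(15\gamma)}\ge\max\{\beta,h^{-2}\}$: use (3) up to $T_1$, and absorb the prefactors into the exponents afterwards.
- Lemma D.7 bounds a suppressed entry by the larger of $\omega$ and its earlier value. Part (e) replaces this with geometric decay of the largest suppressed entry. We do not prove the entrywise form for $d\ge3$.

## 5 Conclusion

The stage-wise evolution of the Jacobian follows from comparing the growth of its determinant with the growth of its diagonal. The same comparison identifies the missing hypothesis, since the initial ratio $h$ limits how long the noise can delay a concept. Like the formal results of [Y], ours concern the Jacobian. Whether the test loss is non-monotonic also depends on the signs at initialization.

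## A Related Work

**Stage-wise Learning in Linear Models.** The only earlier argument we know for these statements is that of [Y]. From it we take the split into growth, suppression and noise, the threshold $0.8$, and the plan of inducting on the smallness of minor entries. For the different loss $\|UU^\top-Y\|_F^2$, Ma et al. (2022) give an entrywise analysis of gradient descent. Min and Vidal (2025) treat its gradient flow by solving a Riccati equation, also under a quantitative invertibility assumption. That solution does not cover our flow, which contains the terms $AW^2+W^2A$. Bah et al. (2019) study our flow from initializations with orthonormal columns. Zhang and Peyré (2026) point out the analogue of the difference between (1) and (2) for untied networks.

**Determinants as Potentials.** The log-determinant of a Gram matrix is a known potential. The closest use we know is by Shevchenko et al. (2023), who apply it to prove convergence of a weight-tied nonlinear autoencoder with unit-norm rows. Here the row norms are the quantities being learned, and the normalized determinant bounds the total noise acting on them.

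## B Proof of Theorem 4.1

The flow is $\frac d{dt}(W-I)=-(W-I)A$, so $W(t)=I-e^{-tA}+W(0)e^{-tA}$. Apply this to $z$, and note that $1-e^{-a_kt}=0$ for $k>s$. ∎

## C Analysis of the Two-Layer Model

### C.1 Consequences of the Assumptions

We will use
$$b\le\tfrac1{180},\qquad K\gamma d\beta\varepsilon\le1,\qquad \beta\varepsilon\le\tfrac1{120},\qquad C\gamma d\varepsilon\le1,\qquad \beta^2\omega\le\varepsilon^{13}.\tag{5}$$
The first two are immediate. The third uses $\gamma>3$ and $d\ge2$, and the fourth uses $\kappa-1\le K/(2C)$. For the last, note that $(a_i+a_j)/(2a_i)>1/2$ and $10\kappa^2>12$. Assumption 2.4 then gives $P\ge\beta\varepsilon^{-12}$, and $\beta^2\omega=\beta\varepsilon/P$.

Call $W$ **confined** if it is positive definite, its major entries are at most $1$, and its minor entries are at most $\varepsilon^2$ in absolute value. By (5), $W(0)$ is confined.

Split $\Phi=I+\eta M$ as $D-F$, where $D=\operatorname{diag}(\delta_i)$ and $F$ has zero diagonal:
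$$\delta_i=1+b_i(1-w_{ii}),\qquad F_{ij}=\tfrac12(b_i+b_j)w_{ij}\quad(i\ne j).$$
Put $n_i=(FW)_{ii}=\frac12\sum_{k\ne i}(b_i+b_k)w_{ik}^2$. For confined $W$ we have
$$1\le\delta_i\le1+b_i,\qquad 0\le n_i\le bd\varepsilon^4,\qquad \sum_kF_{ik}^2\le bn_i,\qquad \|W\|_{\rm op}\le1+d\varepsilon^2\le2.$$
In the expansion $w_{ii}^+=\delta_i^2w_{ii}-2\delta_in_i+(FWF)_{ii}$, the last term therefore lies in $[0,2bn_i]$. Since $2\delta_i-2b\ge\delta_i^2\ge\delta_i^2w_{ii}$, we get
$$\delta_i^2w_{ii}-3n_i\ \le\ w_{ii}^+\ \le\ \delta_i^2w_{ii}(1-n_i).\tag{6}$$

### C.2 The Evolution of the Jacobian

We begin with the finite-step form of Section 3.1.

**Lemma C.1 (Total Noise).** If $W(0),\dots,W(t-1)$ are confined, then $W(t)$ is positive definite, $w_{ii}(t)\le1$, and
$$h^2\le\frac{w_{ii}(t)}{w_{ii}(0)\prod_{\tau<t}\delta_i(\tau)^2}\le1.\tag{7}$$

*Proof.* Consider one step from a confined $W$. By (6),
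$$w_{ii}^+\le\delta_i^2w_{ii}\le e^{(2b-1)(1-w_{ii})}\le1.$$
The symmetric matrix $G=D^{-1/2}FD^{-1/2}$ has trace zero and $\|G\|_F^2\le b\sum_in_i\le\frac14$. Apply $1-x\ge e^{-x-x^2}$, valid for $|x|\le\frac12$, to its eigenvalues:
$$\frac{\det\Phi}{\det D}=\det(I-G)\ge e^{-b\sum_in_i}>0.$$
Hence $W^+$ is positive definite.

Let $q_i=w_{ii}^+/(\delta_i^2w_{ii})$ and $q=\prod_iq_i$. By (6), $0<q_i\le e^{-n_i}\le1$. Thus
$$\frac{H(W^+)}{H(W)}=\frac{\det(I-G)^2}{q}\ge q^{2b-1}\ge q^{-1/2}.$$
Multiplying over $\tau<t$ and using $H\le1$ gives $\prod_{\tau<t}q(\tau)\ge h^2$. Since $q\le q_i\le1$, this proves (7). ∎

Once a major entry reaches $\varepsilon$, its noise is negligible at every step.

**Lemma C.2 (Growth).** If $W$ is confined, $\varepsilon\le c\le1-1/K$ and $w_{ii}\ge c$, then $w_{ii}^+\ge c+1.9\,b_ic(1-c)$.

*Proof.* The map $x\mapsto x+2b_ix(1-x)$ is increasing on $[0,1]$, so $\delta_i^2w_{ii}\ge c+2b_ic(1-c)$. By (5),
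$$3n_i\le3\gamma b_id\varepsilon^4\le3b_i\varepsilon^3/K\le0.1\,b_ic(1-c).$$
Now apply (6). ∎

Next, a large major entry suppresses its row. Here we bound the noise by a multiple of the largest minor entry of that row.

**Lemma C.3 (Row Suppression).** Suppose $W$ is confined, $i<j$ and $w_{ii}\ge0.8$. Then $|w_{ij}^+|\le(1-\rho)r$, where $r=\max_{k\ne i}|w_{ik}|$.

*Proof.* Expand $w_{ij}^+=\sum_{k,l}\Phi_{ik}w_{kl}\Phi_{lj}$. The three terms with exactly one off-diagonal factor sum to $mw_{ij}$, where
$$m=\delta_i\delta_j-\tfrac12(b_i+b_j)(\delta_iw_{ii}+\delta_jw_{jj})>0.$$
Dropping the $w_{jj}$ term and using $w_{ii}\ge0.8$ gives
$$m\le(1+0.2b_i)(1-0.4b_i+0.6b_j)\le1-0.2(b_i-3b_j)\le1-2\rho.$$

In every other term, the first off-diagonal factor lies in row $i$, and at least one factor comes from $F$. At most $3d$ terms have two off-diagonal factors, and each has absolute value at most $2b\varepsilon^2r$. At most $d^2$ terms have three, and each has absolute value at most $b^2\varepsilon^4r$. By (5), together they contribute at most
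$$7bd\varepsilon^2r\le(7\varepsilon\eta\alpha/C)\,r\le\rho r.\qquad∎$$

It remains to show that suppression starts in time.

**Lemma C.4 (Timing).** Suppose $W(0),\dots,W(t-1)$ are confined, $i<j$ and $w_{ii}(t-1)<0.8$. Then $w_{jj}(t)\le\varepsilon^4$.

*Proof.* By Lemma C.2, $w_{ii}$ cannot fall back below $0.1$ or $0.8$ after reaching it. So there is $t'\le t$ such that $w_{ii}(\tau)<0.1$ for $\tau<t'$, and $0.1\le w_{ii}(\tau)<0.8$ for $t'\le\tau<t$. Recall that $b_i\ge3b_j$.

In the first period, $\delta_i^2\ge(1+2.7b_j)^2\ge e^{5b_j}$. Lemma C.1 and Assumption 2.5 give
$$1\ge w_{ii}(t')\ge\omega^{3/2}e^{5b_jt'},\qquad\text{so}\qquad e^{2b_jt'}\le\omega^{-3/5}.$$
In the second period, Lemma C.2 raises $w_{ii}$ by at least $1.9\cdot3b_j\cdot0.09\ge b_j/2$ per step. Hence $b_j(t-t')\le2$. By (7) and (5),
$$w_{jj}(t)\le\beta\omega e^{2b_jt}\le e^4\beta\omega^{2/5}\le e^4(\beta\varepsilon)^{1/5}\varepsilon^5\le\varepsilon^4.\qquad∎$$

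### C.3 Proof of Theorem 4.2

**Part (a).** Suppose $W(0),\dots,W(t-1)$ are confined. By Lemma C.1, $W(t)$ is positive definite and its major entries are at most $1$. Take $i<j$.

- If $w_{ii}(t-1)\ge0.8$, Lemma C.3 gives $|w_{ij}(t)|\le\varepsilon^2$.
- Otherwise, Lemma C.4 gives $|w_{ij}(t)|\le\sqrt{w_{ii}(t)w_{jj}(t)}\le\varepsilon^2$.

So $W(t)$ is confined. By induction, (a) holds and the four lemmas apply at all times.

**Part (c).** Combine Lemma C.2 with $1+1.9x\ge e^{2x/1.1}$ for $0\le x\le1/180$.

**Part (d).** By (7), the products $\prod_{\tau<t}\delta_i(\tau)^2$ are bounded by $1/(h^2\omega)$. Their factors are at least $1$, so $\delta_i\to1$, which means $w_{ii}\to1$. The bound on $w_{jj}$ is Lemma C.4.

**Part (e).** For $t\ge t_p$, parts (c) and (d) give $w_{ii}(t)\ge0.8$ for all $i\le p$. By symmetry, each entry counted in $R_p$ equals some $w_{ij}$ with $i\le p$ and $i<j$. Lemma C.3 applies to it with $r\le R_p(t)$.

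**Part (b).** The first bound in (4) follows from (7) and Cauchy–Schwarz. It keeps every entry in the initial phase up to $T_1$. The second follows from (7), because $\delta_i^2\ge e^{1.96b_i}$ when $w_{ii}\le\varepsilon$.

For (3), note that the rows $u_i$ of $U$ satisfy
$$u_i^+=(1+b_i)u_i-\tfrac12\sum_k(b_i+b_k)w_{ik}u_k.$$
The subtracted vector has norm at most $b\|u_i\|\operatorname{tr}W$. By (7), the vectors $v_i(t)=(1+b_i)^{-t}u_i(t)$ have norm at most $\sqrt{\beta\omega}$. So $\langle v_i,v_j\rangle$ changes by at most $2b\beta\omega\operatorname{tr}W$ per step. Therefore
$$\frac{w_{ij}(t)}{w_{ij}(0)}=(1+b_i)^t(1+b_j)^t(1+\xi),$$
where, for $t\le T_1$,
$$|\xi|\le d\beta^2\omega\sum_{\tau<t}2be^{2b\tau}\le d\beta\varepsilon\min\{1,2bt\}\le\tfrac1{20}\min\{1,(b_i+b_j)t\}.$$
Since $0.99b_i\le\log(1+b_i)\le b_i$, the logarithm of the ratio lies between $0.93(b_i+b_j)t$ and $1.06(b_i+b_j)t$. As $\kappa>1.1$, this proves (3). ∎

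## D Failure Modes

This appendix is not used in the proofs above. In both examples we take $\alpha=1$, $\gamma=a_1$, $K=20$, $C=2$ and $\kappa=1.2$. We fix $\varepsilon$ small enough for Assumption 2.3 and set $P=\varepsilon/(\beta\omega)$.

As $\omega\to0$, the right side of the second inequality in Assumption 2.4 tends to $1$, while its left side is at most $5/8$ in both examples. So that assumption holds for small $\omega$. The two further conditions in [Y], namely $\varepsilon\le0.4$ and $\omega\le(2\beta)^{-1/2}$, follow from (5).

### D.1 Proof of Proposition 3.1

Take $A=\operatorname{diag}(16,4,1)$ and $\beta=7$, and fix a small $\omega$. For $\theta\in[0,\pi]$, run gradient flow from
$$U_\theta(0)=\sqrt{3\omega}\begin{pmatrix}1&0&0\\1&\cos\theta&0\\1&\sin\theta&0\end{pmatrix}.$$
All entries of $W_\theta(0)$ lie in $[1.5\omega,6\omega]$. The flow exists for all time because the loss is coercive and nonincreasing. Since $\dot U=MU$, the third column stays zero and the first two stay independent. Let $\nu_\theta(t)$ be their normalized cross product. Negating a column commutes with the flow, so $\nu_\pi(t)=-\nu_0(t)$.

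A real symmetric matrix that depends analytically on a real parameter has analytic eigenvalues and orthonormal eigenvectors (Rellich's theorem; Kato, 1976, §II.6). Differentiating an eigenvalue $\lambda$ with unit eigenvector $v$, as Arora et al. (2019) do for singular values, gives
$$\dot\lambda=v^\top\dot Wv=2\lambda(1-\lambda)\,v^\top Av,\qquad v^\top Av\ge1.$$
The two nonzero eigenvalues start in a compact subset of $(0,1)$, so they tend to $1$ uniformly in $\theta$. Fix $t$ such that $\|W_\theta(t)-(I-\nu_\theta\nu_\theta^\top)\|_{\rm op}<1/12$ for all $\theta$.

Suppose $\nu_\theta$ had a unique coordinate of largest modulus for every $\theta$. By continuity, the index and sign of that coordinate would be constant, contradicting $\nu_\pi=-\nu_0$. So for some $\theta$, two coordinates $i\ne j$ both have modulus at least $1/\sqrt3$. Then $|w_{ij}(t)|>\frac13-\frac1{12}=\frac14$.

This is a strict inequality at a finite time, so it survives a small perturbation of $U_\theta(0)$ to an invertible matrix. It also holds for (1) and (2) with small $\eta$, since these are the Euler schemes for the flow in $U$ and in $W$. ∎

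### D.2 Proof of Proposition 3.2

Here $\beta=2$ and $h=3/4$, so all five assumptions hold for small $\omega$. With $x=w_{11}$, $y=w_{22}$ and $z=w_{12}$, recursion (2) reads
$$x^+=x+2b_1x(1-x)-(b_1+b_2)z^2,\qquad y^+=y+2b_2y(1-y)-(b_1+b_2)z^2,$$
$$z^+=mz,\qquad m=1+b_1+b_2-\tfrac12(3b_1+b_2)x-\tfrac12(b_1+3b_2)y.$$
By induction, $x,y\le1$ and $m,z>0$ at all times. If $x$ or $y$ ever becomes negative, it tends to $-\infty$. Then $m\to\infty$, and so $z\to\infty$.

Suppose instead that $x,y\ge0$ forever. Then $x(\tau)\le2\omega(1+2b_1)^\tau$ and $y(\tau)\le2\omega(1+2b_2)^\tau$. Let $t$ be the last integer with $2\omega(1+2b_1)^t\le1$, so that $\sum_{\tau<t}(x+y)\le1/b_1$. Since $m\ge(1+b_1+b_2)e^{-4b_1(x+y)}$,
$$z(t)\ge e^{-4}\omega(1+b_1+b_2)^t.$$
On the other hand, $y(t+1)\ge0$ forces $(b_1+b_2)z(t)^2\le2\omega(1+2b_2)^{t+1}$. Combining these with $2\omega>(1+2b_1)^{-t-1}$ gives
$$\left[\frac{(1+b_1+b_2)^2}{(1+2b_1)(1+2b_2)}\right]^t\le\frac{4e^8(1+2b_1)(1+2b_2)}{b_1+b_2}.$$
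The bracket exceeds $1$ because $b_1\ne b_2$, and $t\to\infty$ as $\omega\to0$. This is a contradiction for small $\omega$. ∎
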